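# On the number of large gradient differences of deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a ReLU network jumps when a node switches. We ask how many of these jumps can be large when the weights are arbitrary, subject only to spectral norm at most one in each layer. For hidden widths $n_1,\dots,n_L$, the largest possible sum of the jumps along a line has order $\prod_{l<L}\sqrt{\min(n_l,n_{l+1})}$. Thus, among architectures with equally many linear regions, the worst-case variation of the gradient is determined by how uneven the widths are. With unlimited widths and $L\ge2$, the $k$-th largest jump has worst-case order exactly $(\log k)^{L-2}/\sqrt k$. For growing depth, we find the exact exponent of the sensitivity of the gradient to a shift of the input.

## 1 Introduction

A deep neural network (DNN) with ReLU activation computes a piecewise linear function, and its complexity is usually measured by the number of linear regions. Along a line this number can be as large as the product of the widths (Montúfar et al., 2014; Telgarsky, 2016). The count ignores how much the function bends between two regions.

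Kim and Kim (2018) measured the bending by the *gradient difference* of two adjacent regions. For independent random weights they bound the gradient differences at layer $l$ by $n_l^{-1/2}$, up to logarithms and a factor common to all layers, and conclude that the largest one occurs at the narrowest layer. They draw two lessons. Large variations occupy a small part of the input space, and uneven widths help a network to be complex and invariant at once.

Trained weights are not independent, so it is natural to ask whether these lessons follow from the architecture alone. *How many large gradient differences can a network have, and which function of the widths limits them?* We answer this for arbitrary weights, fixing the scale by the product of the spectral norms.

Both lessons have exact worst-case forms. The total variation of the gradient along a line is governed by the total variation of the sequence $\log n_l$ (Theorem 1). Whatever the widths, the boundaries with gradient difference at least $\epsilon$ have area $O(\epsilon^{-2}\log^{2L-4}(1/\epsilon))$ in a cube, and this order is attained (Theorem 2 and Corollary 1). We also determine how the inverse square root law deteriorates as the depth grows (Theorem 3).

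Under $\ell^\infty$ operator norms or path-type norms, the variation of the slope along a line is bounded independently of the architecture (Huster et al., 2018; Nakhleh and Nowak, 2026). Neumayer et al. (2022) prove such a bound under spectral norms for one hidden layer. The upper bound in Theorem 1 is a path-norm estimate of this kind. The new part of that theorem is the matching construction for every sequence of widths.

The closest result on unlimited widths is in the preprint *Depth Bounds for 1-Lipschitz Neural Networks* (2027). It shows that a Sobolev seminorm of order $1/4$ of the derivative grows by at most a fixed factor per normalized layer. Truncation is known to be bounded on $H^{1+s}$ for every $0<s<1/2$ (Bourdaud and Meyer, 1991; Oswald, 1992). Such seminorms cannot count gradient differences, because two opposite jumps that are very close together have a small seminorm. Theorem 2 therefore uses a variation norm. Theorem 3 does propagate a Sobolev seminorm, and for it we find the best factor, $1/\cos\pi s$. To our knowledge neither this constant nor the orders in the three theorems were known.

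Section 2 states the results, Section 3 compares some architectures, and Section 4 concludes. The proofs are in the Appendix.

## 2 Variation of Gradients with Arbitrary Weights

### 2.1 Gradient differences along a line

Let $\sigma(z)=\max(z,0)$, applied coordinatewise, and let $h^{(0)}=x\in\mathbb R^p$. We consider
$$z^{(l)}=b^{(l)}+W^{(l)}h^{(l-1)},\qquad h^{(l)}=\sigma(z^{(l)})\in\mathbb R^{n_l},\qquad f(x)=\beta_0+\beta^Th^{(L)}.$$
The network is *normalized* if $\|\beta\|\le1$ and every $W^{(l)}$ has spectral norm at most one. The biases are arbitrary. By homogeneity, every network is a normalized one multiplied by the product of its norms.

A *path* is a function $g(t)=f(x_0+tu)$, $t\in\mathbb R$, where $f$ is normalized and $\|u\|=1$. Rescaling the biases shows that $g(ct)/c$ is a path with the same widths for every $c>0$. Let
$$D_1(g)\ge D_2(g)\ge\cdots$$
be the nonzero values of $|g'(t+)-g'(t-)|$, listed with multiplicity and followed by zeros. For $\mathbf n=(n_1,\dots,n_L)$ define
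$$\Delta_k(\mathbf n)=\sup_g D_k(g),\qquad \mathrm{TV}(\mathbf n)=\sup_g\sum_kD_k(g),$$
where $g$ runs over the paths with widths $\mathbf n$. Let $\Delta_{k,L}$ be the supremum of $\Delta_k(\mathbf n)$ over all widths. None of these quantities depends on $p$.

### 2.2 The role of the numbers of nodes

With the convention $n_0=n_{L+1}=1$, put
$$N=\prod_{l=1}^Ln_l,\qquad M=\prod_{l=1}^{L-1}\min(n_l,n_{l+1}),\qquad S=\sum_{l=0}^L\Big|\log\frac{n_{l+1}}{n_l}\Big|.$$
Since $\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}$, we have $M=Ne^{-S/2}$.

**Theorem 1.** *For every $L\ge1$ and all widths,*
$$30^{-L}\sqrt M\le \mathrm{TV}(\mathbf n)\le3^L\sqrt M .$$
*Moreover, for $1\le k\le 12^{-L}N$,*
$$30^{-L}\,\frac{\sqrt{\min(k,M)}}{k}\le\Delta_k(\mathbf n)\le\min\Big\{\Delta_{k,L},\ \frac{3^L\sqrt M}{k}\Big\}.$$

A path has at most $\prod_l(n_l+1)$ linear pieces, since a node switches at most once on each piece made by the earlier layers. So at fixed depth the largest number of pieces has order $N$, while the largest variation of the gradient has order $\sqrt N e^{-S/4}$.

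### 2.3 Networks of unlimited width

**Theorem 2.** *For every $L\ge2$ there is $c_L>0$ such that, for all $k\ge2$,*
$$c_L\frac{(\log k)^{L-2}}{\sqrt k}\le\Delta_{k,L}\le\frac{5^L}{\sqrt k}\binom{\lceil\log_2k\rceil+2L-2}{L-2}.$$
*In particular, $\Delta_{k,L}\asymp(\log k)^{L-2}/\sqrt k$ for fixed $L$. The lower bound is attained by a sawtooth, with all widths at most $4k$.*

**Corollary 1.** *Fix $p\ge1$ and $L\ge2$. For a normalized network, consider the facets between adjacent linear regions whose gradient difference has norm at least $\epsilon$. The supremum, over all widths and weights, of their $(p-1)$-dimensional area in $[-1,1]^p$ has order*
$$\epsilon^{-2}\log^{2L-4}(1/\epsilon)\qquad\text{as }\epsilon\to0.$$

### 2.4 Asymptotic property for growing depth

For $0<\delta\le1$, we measure the sensitivity of the gradient to a shift by
$$\Omega(L,\delta)=\sup_g\Big(\int_0^1|g'(t+\delta)-g'(t)|^2dt\Big)^{1/2},$$
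where $g$ runs over the paths with $L$ hidden layers and any widths.

Write $\hat v(\xi)=\int v(t)e^{-i\xi t}dt$. Piecewise linear functions are always continuous, with finitely many pieces. If such a function $z$ has compactly supported derivative and $0<s<1/2$, let
$$[z]_s^2=\frac1{2\pi}\int|\xi|^{2s}\,|\widehat{z'}(\xi)|^2d\xi .$$

**Proposition 1.** *We have $[\sigma(z)]_s\le[z]_s/\cos\pi s$, and the constant is best possible.*

**Theorem 3.** *For $0<s<1/2$ we have $\Omega(L,\delta)\le7\delta^s(\cos\pi s)^{-L-1/2}$. If $\delta\to0$, $L\ge2$ and $L/\log(1/\delta)\to\lambda\in[0,\infty)$, then*
$$\Omega(L,\delta)=\delta^{\gamma(\lambda)+o(1)},\qquad \gamma(\lambda)=\sup_{0\le s<1/2}\{s+\lambda\log\cos\pi s\}.$$
*Explicitly, $\gamma(0)=1/2$, and for $\lambda>0$,*
$$\gamma(\lambda)=\frac1\pi\arctan\frac1{\pi\lambda}-\frac\lambda2\log\Big(1+\frac1{\pi^2\lambda^2}\Big).$$

### 2.5 Remarks

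At fixed depth, Theorems 1 and 2 describe the whole ordered sequence of gradient differences. In the worst case $D_k$ decays like $k^{-1/2}$ until $k$ reaches $M$, up to a factor $(\log k)^{L-2}$. It then decays like $\sqrt M/k$, up to constants, until $k$ has order $N$.

Theorem 2 and its construction also give the least product of spectral norms needed to compute $\operatorname{dist}(t,2\mathbb Z)$ on $[0,K]$. With $L\ge2$ hidden layers it has order $\sqrt K/(\log K)^{L-2}$. Each further layer saves exactly one logarithm, and no increase of the widths can replace it.

The logarithms arise as in the Rademacher–Menshov theorem on orthogonal series. Our upper bound uses the dyadic argument of that theorem in its variational form (see Lewko and Lewko, 2012).

The constructions for Theorems 2 and 3 alternate a Fourier multiplier with a cut at one point. This idea comes from the translation-invariant quantum search algorithms of Farhi et al. (1999). Carolan and Childs (2026) use a scale-invariant continuum version to obtain optimal ordered search. A ReLU layer differs from their oracle in two ways. It discards one side of the cut, and it can cut only where its own input changes sign.

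## 3 Examples

We compare architectures in the regime $n_l=n^{\alpha_l}$, $n\to\infty$, used by Kim and Kim (2018). The entries are orders of magnitude given by Theorem 1.

| Widths | Largest number of pieces | Largest variation of the gradient |
|---|---|---|
| $(n^2,n^2,n^2)$ | $n^6$ | $n^2$ |
| $(n^3,n^2,n)$ | $n^6$ | $n^{3/2}$ |
| $(n,n^3,n^2)$ | $n^6$ | $n^{3/2}$ |
| $(n^3,n,n^2)$ | $n^6$ | $n$ |

The last three rows have the same widths in different orders. For monotone or unimodal widths, $S=2\log\max_ln_l$ and hence $M=N/\max_ln_l$. A narrow layer between two wider ones enters $M$ twice. Its position therefore matters as well as its size.

## 4 Concluding Remarks

Large gradient differences are scarce in every normalized network of fixed depth, and uneven widths reduce their largest possible sum by an explicit factor. These statements need no assumption on how the weights were obtained.

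Two refinements remain open. When $k<M$ and some widths are much smaller than $k$, we determine $\Delta_k(\mathbf n)$ only up to the factor $(\log k)^{L-2}$. Also, Theorem 3 concerns a mean square, and it does not give the exponent of $\Delta_{k,L}$ when $L$ is proportional to $\log k$.

## A Appendix

### A.1 Two lemmas

The first lemma is used for the upper bounds. For a finite real sequence $y$, let $|y|_q$ be the maximum of $(\sum_r|y_{i_r}-y_{i_{r-1}}|^q)^{1/q}$ over increasing sequences of indices. Composition estimates for derivatives of bounded $q$-variation go back to Bourdaud et al. (2006). We need a version that keeps track of the number of sample points.

**Lemma 1.** *Let $z$ be piecewise linear, and let $t_1<\dots<t_{K+1}$ avoid the breakpoints of $z$ and $\sigma(z)$. Put $u_0=y_0=0$, and for $1\le i\le K$ put*
$$u_i=\sigma(z)'(t_i),\qquad y_{2i-1}=z'(t_i),\qquad y_{2i}=\frac{z(t_{i+1})-z(t_i)}{t_{i+1}-t_i}.$$
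*Then $(\sum_{i=1}^K|u_i-u_{i-1}|^q)^{1/q}\le3|y|_q$ for $q=1,2$.*

**Proof.** Let $v_i=z'(t_i)$ and $\theta_i=I(z(t_i)>0)$, with $v_0=0$ and $\theta_0=\theta_1$. Then $u_i=\theta_iv_i$, so
$$u_i-u_{i-1}=\theta_{i-1}(v_i-v_{i-1})+(\theta_i-\theta_{i-1})v_i .$$
The first terms have $\ell^q$ norm at most $|y|_q$.

Let $i_1<\dots<i_R$ be the indices at which $\theta$ changes. The secant slopes $a_r=y_{2i_r-2}$ alternate in sign. Hence, for $r<R$,
$$|v_{i_r}|^q\le|v_{i_r}-a_r|^q+|a_{r+1}-v_{i_r}|^q .$$
Since $a_1,v_{i_1},a_2,v_{i_2},\dots$ is a subsequence of $y$, these terms sum to at most $|y|_q^q$. Finally, $|v_{i_R}|=|v_{i_R}-y_0|\le|y|_q$. $\square$

The second lemma is used for the lower bounds. A *contraction* is a linear map of norm at most one. A curve $\Gamma$ from $[0,T]$ to a real Hilbert space is *$l$-realizable* if $\Gamma(t)=b+Ah^{(l)}(t)$ for a contraction $A$ and a normalized network with scalar input $t$. It is *$l$-approximable* if it is a uniform limit of such curves. Both properties are preserved by contractions and translations. We also use the following fact.

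**(P)** If $\nu$ is a finite measure and the curve $(\Gamma_1,\Gamma_2)$ in $\mathcal H\oplus L^2(\nu)$ is $l$-approximable, then $(\Gamma_1,\sigma(\Gamma_2))$ is $(l+1)$-approximable.

Indeed, the curve has compact range. With arbitrarily small uniform error, we may therefore project $\Gamma_1$ on a finite-dimensional subspace and $\Gamma_2$ on the step functions of a finite partition. Nodes with large biases pass the first component on, up to a translation. On the second, $\sigma$ acts coordinatewise in the orthonormal basis of normalized indicators. Since $\sigma$ is 1-Lipschitz, (P) follows.

Let $J$ be $\mathbb Z$ or $\mathbb R$. A *profile* is a real function $\varphi\in L^2(\mathbb R)$, and its curve is
$$\Gamma_\varphi(t)=\Big(\int_0^t\varphi(\tau-j)\,d\tau\Big)_{j\in J}\in L^2(J).$$

- When $J=\mathbb Z$, we take $T=K$, an integer. We require $\varphi$ to be constant on each $[i,i+1)$, identify it with a sequence, and let $\hat\varphi$ denote its Fourier series. The class $\mathcal P_l$ consists of the profiles whose curves are $l$-realizable with widths at most $2K$.
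- When $J=\mathbb R$, we take $T=2$. The class $\mathcal P_l$ consists of the profiles whose curves are $l$-approximable.

**Lemma 2.**

1. *If $\varphi\in\mathcal P_l$ and $|\hat\psi|\le|\hat\varphi|$, then $\psi\in\mathcal P_l$.*
2. *If $\psi\in\mathcal P_l$ and $t\int_0^t\psi\ge0$ for all real $t$, then $\psi I_{[0,\infty)}\in\mathcal P_{l+1}$.*
3. *For $J=\mathbb Z$ and $r=1-1/(2K)$, the sequence $r^iI(i\ge0)/\sqrt{8K}$ is in $\mathcal P_1$. For $J=\mathbb R$, the function $e^{-t}I(t\ge0)/\sqrt5$ is in $\mathcal P_1$.*

**Proof.** (1) The Fourier multiplier $\hat\psi(-\xi)/\hat\varphi(-\xi)$, with $0/0=0$, is a real contraction. It sends $\Gamma_\varphi(t)$ to $\Gamma_\psi(t)$ for all $t$.

(2) Put $\Psi(t)=\int_0^t\psi$. Coordinate $j$ of $\Gamma_\psi$ is $\Psi(t-j)-\Psi(-j)$. Coordinate $j$ of the new curve is the same if $j<0$, is $\sigma(\Psi(t-j))$ if $0\le j<T$, and is zero if $j\ge T$. For $J=\mathbb R$, apply (P). For $J=\mathbb Z$, the coordinates $j<0$ form a curve that starts at zero and has at most $K$ linear pieces. It spans at most $K$ dimensions, so $K$ nodes with large biases pass it on. The remaining coordinates use $K$ nodes.

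(3) Let $\varphi(i)=r^iI(i\ge0)$. On $[0,K]$,
$$\Gamma_\varphi(t)=t\varphi(-\cdot)+\sum_{i=1}^{K-1}\sigma(t-i)\{\varphi(i-\cdot)-\varphi(i-1-\cdot)\}.$$
This is a linear image of the normalized layer with nodes $\sigma(t)/\sqrt2$ and $\sigma(t-i)/\sqrt{2K}$. The squared norm of the linear map is at most
$$2\|\varphi\|^2+2K\sup_\xi\frac{|1-e^{i\xi}|^2}{|1-re^{i\xi}|^2}\le\frac2{1-r}+\frac{2K}r\le8K .$$

For $\varphi(t)=e^{-t}I(t\ge0)$ we have $\Gamma_\varphi(t)=t\varphi(-\cdot)+A[\sigma(t-\cdot)I_{(0,2)}]$, where
$$(Aw)(j)=w(j)-\int_j^\infty e^{j-\tau}w(\tau)\,d\tau .$$
The symbol of $A$ has modulus $|\xi|/|1+i\xi|\le1$. By (P) with $l=0$, the curve $(t/\sqrt2,\sigma(t-\cdot)/2)$ in $\mathbb R\oplus L^2(0,2)$ is 1-approximable. The map from it to $\Gamma_\varphi$ has squared norm at most $2\|\varphi\|^2+4=5$. $\square$

### A.2 Proof of Theorem 1

#### A.2.1 Upper bound

For piecewise linear $z$, let $\mathrm{tv}(z)$ be $|z'(-\infty)|$ plus the sum of its absolute slope jumps. This is a seminorm. In Lemma 1, each secant slope is the expected slope at a uniform point of its interval. Convexity therefore gives $|y|_1\le\mathrm{tv}(z)$, and so $\mathrm{tv}(\sigma(z))\le3\,\mathrm{tv}(z)$. With absolute values taken entrywise,
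$$\sum_kD_k(g)\le\mathrm{tv}(g)\le3^L\,|\beta|^T|W^{(L)}|\cdots|W^{(2)}|\,|W^{(1)}u| .$$
The spectral norm of $|W^{(l+1)}|$ is at most the Frobenius norm of $W^{(l+1)}$, which is at most $\sqrt{\min(n_l,n_{l+1})}$. Thus $\mathrm{TV}(\mathbf n)\le3^L\sqrt M$, and hence $k\Delta_k(\mathbf n)\le3^L\sqrt M$.

#### A.2.2 Lower bound

If all widths are below six, the path $\sigma(t)$ suffices. Assume otherwise.

Let $N_l$ be the largest power of two not exceeding $\max(1,n_l/6)$, so that $N_l\ge n_l/12$. Put $N_{L+1}=1$ and $M'=\prod_{l\le L}\min(N_l,N_{l+1})$. Then $M'\ge12^{1-L}M$. Given a power of two $K\le\prod_lN_l$, choose powers of two $k_l$ and $r_l$ with
$$k_l\le\min(N_l,N_{l+1}),\quad k_l\le r_l\le N_l,\quad\prod_lk_l=\min(K,M'),\quad\prod_lr_l=K .$$

We build the layers so that, on $[0,1]$, a contraction maps $h^{(l)}(t)$ to
$$a_l\,s_l(t)\,e_{i_l(t)}\in\mathbb R^{k_l}.\tag{1}$$
Here $a_l>0$ and $e_{i_l(t)}$ is a coordinate vector depending on $t$. The function $s_l$ consists of $1/\omega_l$ linear pieces of slope $\pm1$, each mapping onto $[0,\omega_l]$. We start with $s_0(t)=t$ and $a_0=k_0=\omega_0=1$.

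If $n_l<6$, then $k_{l-1}=k_l=r_l=1$, and one node passes (1) on unchanged.

If $n_l\ge6$, apply to (1), at level $l-1$, the first $k_{l-1}$ columns of an orthogonal Hadamard matrix of order $N_l$. Every coordinate $y_j$ of the result satisfies
$$|y_j|=\alpha s_{l-1}(t),\qquad\alpha=a_{l-1}/\sqrt{N_l},$$
whatever the value of $i_{l-1}(t)$.

For an interval $[A,B]\subset[0,\infty)$, consider the tent
$$\tau(y)=\sigma(y-A)-2\sigma\big(y-\tfrac{A+B}2\big)+\sigma(y-B).$$
Since $\tau(|y|)=\tau(y)+\tau(-y)$, six nodes compute $\tau(|y|)/\sqrt{72}$ with input and output weight vectors of norm one.

Divide $[0,\alpha\omega_{l-1}]$ into $r_l$ equal intervals. Split the coordinates $y_j$ evenly among them, and apply to each coordinate the tent of its interval. This uses $6N_l\le n_l$ nodes. Next divide the intervals into $k_l$ equal groups, and add the $N_l/k_l$ outputs of each group with weight $\sqrt{k_l/N_l}$. This map is a contraction. At most one of the $r_l$ tents is nonzero at any $t$, so we obtain (1) with
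$$s_l=\operatorname{dist}\Big(s_{l-1},\frac{\omega_{l-1}}{r_l}\mathbb Z\Big),\qquad\omega_l=\frac{\omega_{l-1}}{2r_l},\qquad a_l=\frac{a_{l-1}\sqrt{k_l}}{\sqrt{72}\,r_l}.$$

As $k_L=1$, the result is a path. It has at least $2K-1\ge K$ jumps of size
$$2a_L\ge2\cdot72^{-L/2}\frac{\sqrt{\min(K,M')}}{K}.$$
Take $K=M'$ for the bound on $\mathrm{TV}(\mathbf n)$, and $k\le K<2k$ for the bound on $\Delta_k(\mathbf n)$. The stated constants follow from $72\cdot12<30^2$. $\square$

### A.3 Proof of Theorem 2

#### A.3.1 Upper bound

For a piecewise linear curve $z$ in Euclidean space, let
$$V_m(z)=\sup\Big(\sum_{i=1}^{2^m}\|v_i-v_{i-1}\|^2\Big)^{1/2},\qquad v_0=0,\quad v_i=z'(t_i),$$
where the supremum is over non-breakpoints $t_1<\dots<t_{2^m}$. The same quantity bounds sums with fewer terms. By convexity, it also bounds sums in which some $v_i$ are averages of $z'$ over open intervals, provided that the points and intervals are disjoint and in increasing order. Contractions and translations do not increase $V_m$.

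We claim that
$$V_m(\sigma(z))\le3\sqrt2\sum_{d=0}^{m+1}V_d(z).\tag{2}$$
Take $K=2^m$ sample points, and form the vectors $y_0,\dots,y_{2K}$ of Lemma 1 coordinatewise. Let $\mathcal D_d$ be the division of $[0,2K]$ into $2^d$ equal intervals, and write $y(E)=y_b-y_a$ for $E=[a,b]$.

Every interval with integer endpoints is a union of non-overlapping dyadic intervals, at most two from each $\mathcal D_d$. Non-overlapping intervals use different dyadic intervals. Thus the $j$-th coordinate sequence $y^j$ satisfies
$$|y^j|_2\le\sqrt2\sum_{d=0}^{m+1}\Big(\sum_{E\in\mathcal D_d}|y^j(E)|^2\Big)^{1/2}.$$
Take the $\ell^2$ norm over $j$ and use Minkowski's inequality. Since $\sum_{E\in\mathcal D_d}\|y(E)\|^2\le V_d(z)^2$, Lemma 1 gives (2).

The slope of a first-layer node changes at most once, between $0$ and $(W^{(1)}u)_j$. Hence $V_m(h^{(1)})\le\sqrt2$. Induction with (2) gives
$$V_m(h^{(l)})\le\sqrt2\,(3\sqrt2)^{l-1}\binom{m+2l-2}{l-1}.\tag{3}$$

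The last layer costs no logarithm. Suppose $D_k(g)>0$, and place a sample point just before and just after each of the $k$ largest jumps. Apply Lemma 1 with $q=1$ to each coordinate of $z^{(L)}$. With $m=\lceil\log_2k\rceil+2$,
$$kD_k(g)\le3\sum_j|\beta_j|\sum_{i=1}^{4k}|y_i^j-y_{i-1}^j|\le3\sum_{i=1}^{4k}\|y_i-y_{i-1}\|\le6\sqrt k\,V_m(h^{(L-1)}).$$
Now use (3) and $2(3\sqrt2)^{L-1}\le5^L$.

#### A.3.2 Lower bound

Take $J=\mathbb Z$ and $K=2^d$ with $k<K\le2k$. Implicit constants depend only on $L$.

**[Step 1]** For $0\le m\le d$, put $\epsilon_m=2^m/(2K)$ and $r_m=1-\epsilon_m$. Let $\varphi_1(i)=r_0^iI(i\ge0)$, and for $l\ge2$ let
$$\psi_l(i)=\sum_{m=0}^d(m+1)^{l-2}r_m^{|i|},\qquad\varphi_l=\psi_lI_{[0,\infty)}.$$
Fix $\xi\in[0,\pi]$, and let $\mu$ be the largest $m\le d$ with $\epsilon_m\le\xi+\epsilon_0$. Then $\epsilon_\mu\le\xi+\epsilon_0\le8\epsilon_\mu$, and
$$|1-r_me^{-i\xi}|^2=\epsilon_m^2+4r_m\sin^2(\xi/2)\asymp(\epsilon_m+\epsilon_\mu)^2 .$$
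The numbers $(1-r_me^{-i\xi})^{-1}$ lie in one closed quadrant. The modulus of a positive combination of them is therefore at least $1/\sqrt2$ times the same combination of their moduli. Keeping the terms $m\le\mu$, we get, for all $l\ge1$,
$$|\hat\varphi_l(\xi)|\gtrsim(\mu+1)^{l-1}/\epsilon_\mu .\tag{4}$$
On the other hand,
$$0\le\hat\psi_{l+1}(\xi)=\sum_m(m+1)^{l-1}\frac{1-r_m^2}{|1-r_me^{-i\xi}|^2}\lesssim\frac1{\epsilon_\mu}\sum_m(m+1)^{l-1}2^{-|m-\mu|}\lesssim\frac{(\mu+1)^{l-1}}{\epsilon_\mu}.$$
Thus $|\hat\psi_{l+1}|\lesssim|\hat\varphi_l|$. Since $\psi_{l+1}\ge0$, Lemma 2 gives inductively $c\varphi_l/\sqrt K\in\mathcal P_l$ for $l\le L-1$, where $c>0$ depends only on $L$.

**[Step 2]** Since $d+1\le(\mu+1)(d-\mu+1)$, inequality (4) yields
$$|\hat\varphi_{L-1}(\xi)|\gtrsim(\mu+1)^{L-2}2^{d-\mu}\gtrsim(d+1)^{L-2}$$
for every $\xi$. By Lemma 2(1), $aI_{[0,1)}\in\mathcal P_{L-1}$ for some $a\asymp(d+1)^{L-2}/\sqrt K$. The curve of this profile has velocity $ae_i$ on $(i,i+1)$.

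**[Step 3]** Let $H_0,\dots,H_{K/2-1}$ be the columns of an orthogonal Hadamard matrix. Apply the contraction
$$e_{2i}\mapsto H_i/\sqrt2,\qquad e_{2i+1}\mapsto-H_i/\sqrt2 .$$
Each of the $K/2$ resulting coordinates satisfies $|y_j|=a\operatorname{dist}(t,2\mathbb Z)/\sqrt K$. Use the $K$ nodes $\sigma(\pm y_j/\sqrt2)$ as the last layer, with all output weights equal to $K^{-1/2}$. Then
$$g(t)=\frac a{2\sqrt2}\operatorname{dist}(t,2\mathbb Z),\qquad0\le t\le K .$$
This path has $K-1\ge k$ jumps of size $a/\sqrt2$ in $(0,K)$. $\square$

#### A.3.3 Proof of Corollary 1

By Theorem 2, a path has $O(\epsilon^{-2}\log^{2L-4}(1/\epsilon))$ jumps of size at least $\epsilon/\sqrt p$.

Since $f$ is continuous, the gradient difference across a facet is parallel to its unit normal $w$. Assign each facet counted in the corollary to a coordinate $i$ with $|w_i|\ge p^{-1/2}$. A line in direction $e_i$ through its relative interior has a jump of size at least $\epsilon/\sqrt p$ there. Projection along $e_i$ shrinks its area by at most the factor $\sqrt p$. Integrating over the lines in direction $e_i$ and summing over $i$ gives the upper bound.

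For the lower bound, take the sawtooth of Step 3 with $K$ of order $\epsilon^{-2}\log^{2L-4}(1/\epsilon)$, with a small enough constant. Rescale it to $[-1,1]$ and regard it as a function of $x_1$. $\square$

### A.4 Proof of Proposition 1

Put $\alpha=1+s$ and $H=\Gamma(\alpha+\frac12)^2/\pi$, where $\Gamma$ now denotes Euler's function. Write $[\cdot]=[\cdot]_s$, and let $\langle\cdot,\cdot\rangle$ be the associated bilinear form. We may assume that $z$ changes sign.

Let $E_1,E_2,\dots$ be the finitely many components of $\{z\ne0\}$, and put $z_i=|z|I_{E_i}$. For $x\in E_i$, let $d_-(x)$ and $d_+(x)$ be the distances to the left and right endpoints of $E_i$. One of them may be infinite.

**[Step 1]** We prove the Hardy inequality
$$H\int z_i^2\,(d_-^{-2\alpha}+d_+^{-2\alpha})\le[z_i]^2.\tag{5}$$
By translation, dilation, mollification and Fatou's lemma, it suffices to treat a smooth function $u$ in place of $z_i$. We may assume that $u$ vanishes outside $E_i$ and that $u'$ has compact support in $E_i$.

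On $E_i=(0,\infty)$ this is Hardy's classical inequality for fractional integrals. Let $w$ be the Riemann–Liouville derivative of order $s$ of $u'$. Then $w$ is supported in $[0,\infty)$, $\|w\|_2=[u]$, and
$$x^{-\alpha}u(x)=\frac1{\Gamma(\alpha)}\int_0^1(1-\tau)^{\alpha-1}w(\tau x)\,d\tau .$$
Minkowski's inequality gives $\|x^{-\alpha}u\|_2\le\sqrt\pi\,[u]/\Gamma(\alpha+\frac12)$, which is (5).

For $E_i=(0,1)$ we use a Möbius transformation, as Loss and Sloane (2010) do for orders below one. Let
$$u_a(y)=(1+y)^{2a-1}u\Big(\frac y{1+y}\Big)\quad(y>0),$$
extended by zero. We claim that
$$\int|\xi|^{2a}\hat u(\xi)\hat u(-\xi)\,d\xi=\int|\xi|^{2a}\hat u_a(\xi)\hat u_a(-\xi)\,d\xi .$$
For $-\frac12<a<0$, the left side is a constant multiple of $\iint u(x)u(x')|x-x'|^{-1-2a}dx\,dx'$, and the substitution $x=y/(1+y)$ proves the identity. Both sides are holomorphic for $\operatorname{Re}a>-\frac12$, so it also holds at $a=\alpha$. The half-line inequality now gives
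$$[u]^2=[u_\alpha]^2\ge H\int_0^\infty u_\alpha^2\,y^{-2\alpha}dy=H\int_0^1u^2\Big(\frac1x+\frac1{1-x}\Big)^{2\alpha}dx .$$
This implies (5). All other intervals follow by affine changes of variable.

**[Step 2]** For $i\ne j$,
$$\langle z_i,z_j\rangle=\frac{\Gamma(2\alpha+1)\sin\pi s}\pi\iint\frac{z_i(x)z_j(y)}{|x-y|^{2\alpha+1}}\,dx\,dy\ge0 .\tag{6}$$
This is the formula of Musina and Nazarov (2017). In our setting, the usual double-integral expression for the $H^s$ seminorm gives
$$\langle z_i,z_j\rangle=-\frac{\Gamma(1+2s)\sin\pi s}\pi\iint\frac{z_i'(x)z_j'(y)}{|x-y|^{1+2s}}\,dx\,dy .$$
Integrate by parts once in each variable. There are no boundary terms, because $z_i$ and $z_j$ are bounded, Lipschitz and zero at the finite endpoints of their intervals.

Let $z_\pm=\sigma(\pm z)$. By (5) and the sign in (6),
$$H\int z_\pm^2\,(d_-^{-2\alpha}+d_+^{-2\alpha})\le[z_\pm]^2.\tag{7}$$

**[Step 3]** Put $c=\alpha-\frac12$ and $B=\Gamma(\alpha+\frac12)^2/\Gamma(2\alpha+1)$. Suppose $x$ lies in a component with right endpoint $b$. Every $y$ in a later component has $d_-(y)\le y-b$. Integrating over all such $y$,
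$$\int\frac{(d_-(y)/d_+(x))^c}{(y-x)^{2\alpha+1}}\,dy\le\int_0^\infty\frac{(\tau/d_+(x))^c}{(\tau+d_+(x))^{2\alpha+1}}\,d\tau=B\,d_+(x)^{-2\alpha}.$$
Symmetrically, for fixed $y$, the integral over earlier components with the reciprocal weight is at most $B\,d_-(y)^{-2\alpha}$. The Cauchy–Schwarz inequality with these weights gives
$$\iint_{x<y}\frac{z_+(x)z_-(y)}{(y-x)^{2\alpha+1}}\,dx\,dy\le B\,\|z_+d_+^{-\alpha}\|_2\,\|z_-d_-^{-\alpha}\|_2 .$$
The integral over $x>y$ satisfies the same bound with $d_+$ and $d_-$ exchanged. By Cauchy–Schwarz and (7), their sum is at most $(B/H)[z_+][z_-]$. Since $B/H=\pi/\Gamma(2\alpha+1)$, formula (6) yields
$$\langle z_+,z_-\rangle\le\sin(\pi s)\,[z_+][z_-].$$
Therefore
$$[z]^2\ge[z_+]^2-2\sin(\pi s)[z_+][z_-]+[z_-]^2\ge\cos^2(\pi s)\,[z_+]^2 .$$
The optimality of the constant is proved in Section A.5.3. $\square$

### A.5 Proof of Theorem 3

#### A.5.1 Upper bound

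Let $\tau(t)=\sigma(2-|t-2|)$, so that $\tau(t)=t$ on $[0,2]$. With the input $x_0+\tau(t)u$, every node has compactly supported derivative.

For a layer, consider the square root of the sum of $[\cdot]_s^2$ over its coordinates. Biases do not change this quantity, and contractions do not increase it. Proposition 1 therefore gives $[g\circ\tau]_s\le(\cos\pi s)^{-L}[\tau]_s$.

Since $|\widehat{\tau'}(\xi)|\le4\min(1,1/|\xi|)$ and $\cos\pi s\le1-4s^2$,
$$[\tau]_s^2\le\frac{32}{\pi(1-4s^2)}\le\frac{32}{\pi\cos\pi s}.$$
Plancherel's theorem and $|e^{i\delta\xi}-1|\le2|\delta\xi|^s$ now give $\Omega(L,\delta)\le7\delta^s(\cos\pi s)^{-L-1/2}$. Optimizing over $s$ gives $\Omega(L,\delta)\le\delta^{\gamma(\lambda)+o(1)}$. For $\lambda>0$ the maximizer satisfies $\tan\pi s=1/(\pi\lambda)$, which gives the explicit formula for $\gamma$.

#### A.5.2 Lower bound

Take $J=\mathbb R$, and write $U_R\varphi(t)=\sqrt R\,\varphi(Rt)$. Suppose first that $\lambda>0$. Put $\rho=e^{1/\lambda}$, and fix $0<\kappa<e^{-\gamma(\lambda)/\lambda}$. We construct a profile $\varphi$ that one layer turns into $\kappa U_\rho\varphi$.

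**[Step 1]** Let $b(q)=\max(0,-\cos\pi q)$ on $[0,1]$. Then $|1+b(q)e^{i\pi q}|$ equals $1$ for $q\le\frac12$ and $\sin\pi q$ for $q\ge\frac12$. Hence
$$\max_q\rho^q|1+b(q)e^{i\pi q}|=\rho^{1/2}\max_{0\le s\le1/2}\rho^s\cos\pi s=\rho^{1/2}e^{\gamma(\lambda)/\lambda}.$$
Approximate $b$ by a Bernstein polynomial $B(q)=\sum_{j=0}^db_jq^j(1-q)^{d-j}$, with all $b_j\ge0$, so closely that
$$\max_q\rho^q|1+B(q)e^{i\pi q}|<\rho^{1/2}/\kappa .\tag{8}$$

For $0<\eta\le1/(d+2)$ and $\operatorname{Re}\zeta\ge0$, define
$$F(\zeta)=(1+\zeta^\eta)^{-1/\eta},\qquad Q(\zeta)=\frac{\zeta^\eta}{1+\zeta^\eta},\qquad G(\zeta)=B(Q(\zeta))F(\zeta).$$
Since $\operatorname{Re}\zeta^\eta\ge0$, we have $|Q|\le1$ and
$$2^{-1/\eta}\min(1,|\zeta|^{-1})\le|F(\zeta)|\le\min(1,|\zeta|^{-1}).\tag{9}$$
Thus $F$ and $G$ lie in the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, they are the Laplace transforms of real functions $\varphi,\chi\in L^2(0,\infty)$.

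On $(0,\infty)$, the functions $F(\zeta)/\zeta$ and
$$G(\zeta)/\zeta=\sum_jb_j\,\zeta^{j\eta-1}(1+\zeta^\eta)^{-d-1/\eta}$$
are completely monotone. Indeed, $\zeta^{-a}$ and $(1+\zeta^\eta)^{-a}$ are completely monotone for $a\ge0$, and the property is preserved by products and positive sums. By Bernstein's theorem, both functions are Laplace transforms of positive measures. They are also the transforms of $\int_0^t\varphi$ and $\int_0^t\chi$, so these integrals are nonnegative for all $t>0$. Consequently
$$\psi(t)=\varphi(t)I(t\ge0)+\chi(-t)I(t<0)$$
satisfies the sign condition of Lemma 2(2).

**[Step 2]** Let $\xi>0$ and $q=Q(\xi)\in(0,1)$. For each fixed complex $w$ with $|\operatorname{Im}w|\le\pi/2$,
$$\frac{F(\xi e^w)}{F(\xi)}=\{1+q(e^{\eta w}-1)\}^{-1/\eta}=e^{-qw}+o(1),\qquad Q(\xi e^w)=q+o(1)$$
as $\eta\to0$, uniformly in $\xi$. Since $\hat\psi(\xi)=F(i\xi)+G(-i\xi)$ and $\hat\varphi(\rho\xi)=F(i\rho\xi)$, it follows that
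$$\frac{|\hat\psi(\xi)|}{|\hat\varphi(\rho\xi)|}=\rho^q|1+B(q)e^{i\pi q}|+o(1),$$
again uniformly. By (8), we can fix $\eta$ so that $|\kappa\widehat{U_\rho\psi}|\le|\hat\varphi|$ almost everywhere.

By (9) and Lemma 2(1) and (3), $\varphi/\sqrt{10}\in\mathcal P_1$. Dilation preserves both the Fourier inequality and the sign condition. Lemma 2 therefore gives
$$10^{-1/2}\kappa^{l-1}U_{\rho^{l-1}}\varphi\in\mathcal P_l\qquad\text{for all }l\ge1 .\tag{10}$$

**[Step 3]** Let $Z$ be the tent with slopes $\pm1$ on $[0,\frac12]$, so that $|\widehat{Z'}(\xi)|\le C/(1+|\xi|)$. Put $R=\rho^{L-2}$. By (9), (10) and Lemma 2(1), we have $aU_{1/\delta}Z'\in\mathcal P_{L-1}$ with
$$a=c\,\kappa^{L-2}\min\{R\delta,(R\delta)^{-1}\}^{1/2}.$$
Here $c>0$ does not depend on $L$ or $\delta$. After a translation, the curve has coordinates $a\sqrt\delta\,Z((t-j)/\delta)$. Keep only the coordinates $j\in\bigcup_{i\in\mathbb Z}[2i\delta,(2i+\frac12)\delta]$. At the successive points $t=(i+\frac12)\delta$, the norm of the resulting curve alternates between $a\delta\|Z\|_2$ and $0$.

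Embed the Hilbert space isometrically as a space of centered Gaussian variables. For such a variable, $\mathrm E\,\sigma(Y)=\|Y\|_2/\sqrt{2\pi}$. By (P), the norm of our curve, divided by $\sqrt{2\pi}$, is a uniform limit on $[0,2]$ of paths with $L$ hidden layers.

For a sufficiently close path $g$, the function $g(t+\delta)-g(t)$ alternates in sign at the points $(i+\frac12)\delta$ of $[0,1]$, with modulus at least $a\delta\|Z\|_2/3$. For small $\delta$ it follows that
$$\Omega(L,\delta)\ge\int_0^1|g'(t+\delta)-g'(t)|\,dt\ge a\|Z\|_2/3 .$$
Since $R=\delta^{-1+o(1)}$, we have $a=\delta^{-\lambda\log\kappa+o(1)}$. Letting $\kappa$ increase to $e^{-\gamma(\lambda)/\lambda}$ proves the lower bound.

For $\lambda=0$, apply Step 3 with $L=2$ to any one of the profiles $\varphi$ above. Then $R=1$ and $a=c\sqrt\delta$. Further layers with large biases pass this path on unchanged on $[0,2]$. $\square$

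#### A.5.3 Optimality in Proposition 1

Suppose that Proposition 1 held, for some $s$, with a constant $A<1/\cos\pi s$. The argument of Section A.5.1 would give $\Omega(L,\delta)\le C_s\delta^sA^L$. The lower bound of Section A.5.2 would then force $\gamma(\lambda)\ge s-\lambda\log A$ for all $\lambda>0$. At $\lambda=1/(\pi\tan\pi s)$, however,
$$\gamma(\lambda)=s+\lambda\log\cos\pi s<s-\lambda\log A,$$
which is a contradiction. $\square$
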